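# The Quantum Capacity of Approximate Degradable Channels Is Single-Letter up to a Linear Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum channel is $\varepsilon$-degradable if its receiver can simulate the environment up to an error $\varepsilon$ in the diamond norm. Sutter, Scholz, Winter, and Renner showed that the quantum capacity of such a channel exceeds its coherent information by at most a term that behaves like $\varepsilon\log(1/\varepsilon)$ in fixed dimension. Later refinements have kept this order. We show that the logarithm is not needed. For every finite-dimensional $\varepsilon$-degradable channel the excess is at most $4\varepsilon\log(4d)$, where $d$ is the smaller of the input and environment dimensions. The single-letter private information obeys a bound of the same form. For large $d$ and all $\varepsilon\in(0,2]$, both bounds are optimal up to a constant factor. For the regularized private capacity a logarithmic term remains. We reduce it to $\frac{\varepsilon}{4}\log(1/\varepsilon)$, and we give a second bound in which the coefficient of $\varepsilon\log d$ is optimal.

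## I. Introduction

The *quantum capacity* $Q$ and the *private classical capacity* $P$ measure how many qubits, or secret bits, a noisy channel can carry per use. They are the regularizations of the channel coherent information $Q^{(1)}$ and the channel private information $P^{(1)}$ [2]. Regularization involves arbitrarily many channel uses, so it is important to know how much it can add.

It adds nothing for *degradable* channels, whose receiver can simulate the environment exactly. For these, all four quantities agree [3, 4]. Sutter, Scholz, Winter, and Renner [1] made this statement robust. They call a channel $\Phi$ with environment $E$ *$\varepsilon$-degradable* if the simulation succeeds up to $\varepsilon$ in the diamond norm, and they show that the smallest such $\varepsilon$ is given by a semidefinite program. Their main theorem [1, Thm. 3.4] gives

$$Q(\Phi)\le Q^{(1)}(\Phi)+\tfrac{\varepsilon}{2}\log(|E|-1)+\varepsilon\log|E|+h\big(\tfrac\varepsilon2\big)+g\big(\tfrac\varepsilon2\big), \tag{1}$$

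where $h$ is the binary entropy and $g(x):=(1+x)\,h\big(\frac{x}{1+x}\big)$. It gives the same bound for $P^{(1)}(\Phi)$, and a bound on $P(\Phi)-Q^{(1)}(\Phi)$ with leading term $3\varepsilon\log(1/\varepsilon)$.

These estimates have been refined through approximate channel orders [5, 6] and through better continuity bounds for entropies [7, 8]. All the resulting error terms are of order $\varepsilon\log(1/\varepsilon)$. The optimal continuity bound for the conditional entropy is now known and has this order too [8, 9], so the logarithm cannot be removed by sharpening that tool. A separate line of work concerns channels near the identity. There $\varepsilon$ is at most quadratic in the noise [10, 11], and $Q=Q^{(1)}$ holds below a dimension-dependent noise threshold [12, 13]. These results do not address general $\varepsilon$-degradable channels.

Here we prove that every finite-dimensional $\varepsilon$-degradable channel with input $A$ satisfies

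$$Q(\Phi)\le Q^{(1)}(\Phi)+4\varepsilon\log(4d),\qquad d:=\min\{|A|,|E|\},$$

and that $P^{(1)}(\Phi)$ satisfies the same bound with half the error. For large $d$ the order $\varepsilon\log d$ is attained for every $\varepsilon\in(0,2]$. For the regularized private capacity we improve the error terms but do not remove the logarithm.

The proof avoids continuity bounds for entropies. We write the receiver's advantage over the environment exactly as $M(\Phi)-M(\Phi^{\mathsf c})$, where $M$ is a sum of two quasi-entropies. Like the mutual information, $M$ obeys data processing. Unlike the mutual information, it satisfies a Lipschitz estimate.

**Structure.** Section II collects notation and known facts. Section III states and proves the main theorem. Section IV gives the examples that show optimality. Section V treats symmetric side channels, approximate anti-degradable channels, and low-noise channels. Section VI describes what remains open.

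## II. Preliminaries

**Notation.** All systems are finite-dimensional, and $|A|$ is the dimension of $A$. We write $\log$ for the binary and $\ln$ for the natural logarithm. The entropy $H$ and the (conditional) mutual information $I$ are measured in bits. Subscripts denote marginals, also for unnormalized operators, and $\pi$ is the maximally mixed state. Inverses are taken on the support, and identity maps on spectator systems are omitted.

**Quantum channels.** A channel $\Phi$ from $A$ to $B$ has a Stinespring isometry $A\to B\otimes E$. Discarding $B$ gives the complementary channel $\Phi^{\mathsf c}$. Following [1], $\Phi$ is *$\varepsilon$-degradable with degrading channel* $\Xi$ if

$$\|\Phi^{\mathsf c}-\Xi\circ\Phi\|_\diamond\le\varepsilon .$$

It is *$\varepsilon$-anti-degradable* if $\Phi^{\mathsf c}$ is $\varepsilon$-degradable.

The *flagged mixture* $\bigoplus_jp_j\Lambda_j$ applies the channel $\Lambda_j$ with probability $p_j$ and reveals $j$. Its complement is $\bigoplus_jp_j\Lambda_j^{\mathsf c}$.

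**Quantum and private classical capacity.** Let $I_{\mathsf c}(\rho,\Phi):=H(\Phi(\rho))-H(\Phi^{\mathsf c}(\rho))$ and $Q^{(1)}(\Phi):=\max_\rho I_{\mathsf c}(\rho,\Phi)$. The private information of an ensemble $\{p_x,\rho_x\}$ with classical label $X$ is

$$I(X:B)-I(X:E)=I_{\mathsf c}\Big(\sum_xp_x\rho_x,\Phi\Big)-\sum_xp_xI_{\mathsf c}(\rho_x,\Phi), \tag{2}$$

and $P^{(1)}(\Phi)$ is its supremum over ensembles. The capacities are

$$Q(\Phi)=\lim_{n\to\infty}\tfrac1nQ^{(1)}(\Phi^{\otimes n}),\qquad P(\Phi)=\lim_{n\to\infty}\tfrac1nP^{(1)}(\Phi^{\otimes n}).$$

Both $Q$ and $P^{(1)}$ lie between $Q^{(1)}$ and $P$. We also use the quantity

$$U_\Xi(\Phi):=\max_\rho\big\{H(\Phi(\rho))-H(\Xi\circ\Phi(\rho))\big\}$$

from [1], which is given by a convex optimization problem.

We need three known facts. The first follows from Watrous's semidefinite program for the diamond norm.

**Lemma II.1.** *Let $\delta>0$, and let $\Lambda,\Lambda'$ be channels from $A$ to $E$ with $\|\Lambda-\Lambda'\|_\diamond\le2\delta$. Then there are channels $\Theta,\Theta'$ with $\Lambda+\delta\Theta'=\Lambda'+\delta\Theta$.*

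*Proof.* Let $J$ be the unnormalized Choi operator of $\Lambda-\Lambda'$. By [17, Sec. 4], $\frac12\|\Lambda-\Lambda'\|_\diamond$ is the minimum of $\|\operatorname{tr}_EW\|_\infty$ over all $W\ge0$ with $W\ge J$. Take a minimizer and add $\pi_E\otimes(\delta\mathbb 1_A-\operatorname{tr}_EW)$ to it, so that $\operatorname{tr}_EW=\delta\mathbb 1_A$. Then $W/\delta$ and $(W-J)/\delta$ are the Choi operators of suitable channels $\Theta$ and $\Theta'$. ∎

The next lemma contains two standard operator inequalities. Part (b) is the dimension bound for the max-information [18].

**Lemma II.2.** *Let $\rho_{FZ}\ge0$.*

*(a) Every $K>0$ on $F$ satisfies $\rho_{FZ}\le\operatorname{tr}[K]\;K^{-1}\otimes\rho_Z$.*

*(b) There is a $K\ge0$ on $F$ with $\operatorname{tr}[K]\le|Z|^2$ and $\rho_{FZ}\le K\otimes\rho_Z$.*

*Proof.* For (a), by linearity we may take $\rho=|v\rangle\langle v|$. Expand $|v\rangle=\sum_i|i\rangle|v_i\rangle$ and an arbitrary vector $|w\rangle=\sum_i|i\rangle|w_i\rangle$ in an eigenbasis of $K$, with eigenvalues $k_i$. The Cauchy–Schwarz inequality gives

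$$|\langle w|v\rangle|^2\le\operatorname{tr}[K]\sum_ik_i^{-1}|\langle w_i|v_i\rangle|^2\le\operatorname{tr}[K]\sum_ik_i^{-1}\langle w_i|\rho_Z|w_i\rangle .$$

For (b), let $J:=\rho_Z^{-1/2}\rho_{FZ}\,\rho_Z^{-1/2}$, so that $\operatorname{tr}[J]\le|Z|$. Part (a), with the two systems exchanged, gives $J\le|Z|\,J_F\otimes\mathbb 1_Z$. Take $K=|Z|\,J_F$. ∎

Let $\rho,\sigma\ge0$ with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. Write $\rho=\sum_i\lambda_i\Pi_i$ and $\sigma=\sum_j\mu_jP_j$ for the spectral decompositions, keeping only positive eigenvalues. Petz's *quasi-entropy* is

$$S_f(\rho\|\sigma):=\sum_{i,j}\mu_j\,f(\lambda_i/\mu_j)\operatorname{tr}[\Pi_iP_j].$$

**Lemma II.3** ([15], [16, Thm. 4.3]). *If $f$ is operator convex on $[0,\infty)$ and $f(0)=0$, then $S_f(\Lambda(\rho)\|\Lambda(\sigma))\le S_f(\rho\|\sigma)$ for every channel $\Lambda$.*

## III. Linear bounds for approximate degradable channels

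Theorem III.1 is our main result. Its linear bounds follow from Proposition III.2, which rests on a duality (Lemma III.3) and a Lipschitz estimate (Lemma III.4).

**Theorem III.1** (Capacities of $\varepsilon$-degradable channels). *Let $\Phi$ be a finite-dimensional $\varepsilon$-degradable channel with degrading channel $\Xi$, and let $d=\min\{|A|,|E|\}$. Then*

*(i)* $\;Q(\Phi)\le Q^{(1)}(\Phi)+4\varepsilon\log(4d)$,

*(ii)* $\;P^{(1)}(\Phi)\le Q^{(1)}(\Phi)+2\varepsilon\log(4d)$,

*(iii)* $\;P(\Phi)\le Q^{(1)}(\Phi)+\frac\varepsilon2\log d+\frac12g(\frac\varepsilon2)+\min\big\{\frac12g(\frac\varepsilon2),\,4\varepsilon\log(4d)\big\}$,

*(iv)* $\;P(\Phi)\le U_\Xi(\Phi)+\frac\varepsilon2\log|E|+g(\frac\varepsilon2)$.

Since $Q\le P$, statement (iii) also bounds the quantum capacity. It is the better bound for moderate $\varepsilon$, whereas (i) is better as $\varepsilon\to0$.

Statement (iv) should be compared with $Q(\Phi)\le U_\Xi(\Phi)+\frac\varepsilon2\log(|E|^2-1)+h(\frac\varepsilon2)$, valid for $\frac\varepsilon2\le1-|E|^{-2}$ [8, Prop. 10]. It applies to $P$, and for large $|E|$ it halves the dimension term. No linear bound is possible in (iv). To see this, take the identity channel with a qubit environment in the state $|0\rangle$, and let $\Xi$ prepare $\operatorname{diag}(1-\frac\varepsilon2,\frac\varepsilon2)$. Then $Q-U_\Xi=h(\frac\varepsilon2)$.

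**Proposition III.2.** *Let $\Phi$ and $d$ be as in Theorem III.1. For every system $F$ and every state $\rho_{FA}$, the outputs of $\Phi$ and $\Phi^{\mathsf c}$ satisfy*

$$I(F:E)-I(F:B)\le4\varepsilon\log(4d).$$

It is known that the supremum of the left-hand side controls $Q-Q^{(1)}$ and $P^{(1)}-Q^{(1)}$; see [14] for the case where it vanishes and [5, 6] in general. What is new is the linear estimate.

To prove it, let

$$\varphi(x):=\frac{x\ln x}{x-1},$$

extended continuously to $x=0$ and $x=1$. For $x,\lambda,\mu>0$, direct calculation gives

$$\varphi(x)-\varphi(1/x)=\ln x,\qquad \varphi(\lambda/\mu)=\int_0^\infty\frac{\lambda\,dt}{(\lambda+t)(\mu+t)}. \tag{3}$$

The function

$$f(x):=x\varphi(x)=\int_0^\infty\frac{x^2}{1+sx}\,\frac{ds}{1+s}$$

is operator convex, because $\frac{x^2}{1+sx}=\frac xs-\frac1{s^2}+\frac1{s^2(1+sx)}$. For $K>0$ on $F$ and $\rho_{FZ}\ge0$, define

$$G_K(\rho_{FZ}):=S_f(\rho_{FZ}\|K\otimes\rho_Z)=\int_0^\infty\operatorname{tr}\big[\rho^2(\rho+t)^{-1}(K\otimes\rho_Z+t)^{-1}\big]\,dt . \tag{4}$$

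The second equality follows from (3). By Lemma II.3, $G_K$ does not increase under channels acting on $Z$.

The next lemma uses the Schmidt-decomposition argument behind the duality of Petz conditional Rényi entropies [19].

**Lemma III.3** (Duality). *For every pure state $\psi_{FZZ'}$ and every $K>0$ on $F$,*

$$G_K(\psi_{FZ})-G_{K^{-1}}(\psi_{FZ'})=-(\ln2)\,H(F|Z)_\psi-\operatorname{tr}[\psi_F\ln K].$$

*Proof.* The vector $|\psi\rangle$ lies in $F\otimes\operatorname{supp}\psi_Z\otimes\operatorname{supp}\psi_{Z'}$. On this space the operator

$$\Delta:=K^{-1}\otimes\psi_Z^{-1}\otimes\psi_{Z'}$$

is positive definite. Let $\Pi_i$ and $\Pi_i'$ be the spectral projections of $\psi_{FZ}$ and $\psi_{Z'}$ for the common eigenvalue $\lambda_i>0$. By the Schmidt decomposition, $\Pi_i'|\psi\rangle=\Pi_i|\psi\rangle$. Writing $K\otimes\psi_Z=\sum_j\mu_jP_j$, we obtain

$$\langle\psi|P_j\otimes\Pi_i'|\psi\rangle=\operatorname{tr}[\psi_{FZ}P_j\Pi_i]=\lambda_i\operatorname{tr}[\Pi_iP_j].$$

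Multiplying by $\varphi(\lambda_i/\mu_j)$ and summing gives $G_K(\psi_{FZ})=\langle\psi|\varphi(\Delta)|\psi\rangle$.

Exchanging $Z$ with $Z'$ and $K$ with $K^{-1}$ inverts $\Delta$. Hence $G_{K^{-1}}(\psi_{FZ'})=\langle\psi|\varphi(\Delta^{-1})|\psi\rangle$. By (3), the difference is

$$\langle\psi|\ln\Delta|\psi\rangle=-\operatorname{tr}[\psi_F\ln K]+(\ln2)\big(H(Z)-H(Z')\big),$$

and $H(Z')=H(FZ)$. ∎

**Lemma III.4** (Lipschitz estimate). *Let $m\ge1$ and $K>0$. Suppose that $\rho_{FZ},\tau_{FZ}\ge0$ satisfy $\rho\le mK\otimes\rho_Z$ and $\tau\le mK\otimes\tau_Z$. Then*

$$-\big(3\varphi(m)+1\big)\operatorname{tr}[\tau]\;\le\;G_K(\rho+\tau)-G_K(\rho)\;\le\;\varphi(m)\operatorname{tr}[\tau].$$

*The upper bound does not need the hypothesis $\rho\le mK\otimes\rho_Z$.*

*Proof.* We begin with the upper bound. Regard the flag in $\rho\otimes|0\rangle\langle0|+\tau\otimes|1\rangle\langle1|$ as part of $Z$. Discarding it gives $G_K(\rho+\tau)\le G_K(\rho)+G_K(\tau)$. Since $(K\otimes\tau_Z+t)^{-1}\le(\tau/m+t)^{-1}$, Equations (3) and (4) give $G_K(\tau)\le\varphi(m)\operatorname{tr}[\tau]$.

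For the lower bound, restrict $Z$ to the support of $\rho_Z+\tau_Z$. For $u\in(0,1]$ and $t>0$, put

$$\omega:=\rho+u\tau,\qquad\sigma:=K\otimes\omega_Z,\qquad R:=(\sigma+t)^{-1},\qquad a:=\omega(\omega+t)^{-1}.$$

Then $\sigma>0$, $\omega\le m\sigma$, and $0\le a\le\mathbb 1$. From $\omega^2(\omega+t)^{-1}=\omega-t+t^2(\omega+t)^{-1}$ we see that the $u$-derivative of this operator is $\tau-(\mathbb 1-a)\tau(\mathbb 1-a)$. Therefore

$$\frac{d}{du}G_K(\omega)=\int_0^\infty\Big(2\operatorname{Re}\operatorname{tr}[\tau Ra]-\operatorname{tr}[\tau\,aRa]-\operatorname{tr}\big[\omega a\,R(K\otimes\tau_Z)R\big]\Big)dt . \tag{5}$$

Differentiation under the integral is justified because the integrand in (5) is $O((1+t)^{-2})$, uniformly for $u$ in compact subsets of $(0,1]$.

To estimate the three terms, define for $x\ge0$

$$k_t(x):=\frac{x\,(x/m+t)}{x+t},\qquad l_t(x):=\frac{x}{(x+t)(x/m+t)}.$$

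By (3), every operator $W\ge0$ satisfies

$$\int_0^\infty l_t(W)\,dt\le\varphi(m)\,\mathbb 1. \tag{6}$$

*First term.* The function $k_t(x)=\frac xm+\big(1-\frac1m\big)\frac{tx}{x+t}$ is operator monotone. Hence

$$R\,k_t(\omega)\,R\le R\,k_t(m\sigma)\,R=l_t(m\sigma).$$

Moreover, $a=k_t(\omega)^{1/2}\,l_t(\omega)^{1/2}$. The Cauchy–Schwarz inequality and (6) now give

$$\int_0^\infty\big|\operatorname{tr}[\tau Ra]\big|\,dt\le\Big(\int_0^\infty\operatorname{tr}[\tau Rk_t(\omega)R]\,dt\Big)^{1/2}\Big(\int_0^\infty\operatorname{tr}[\tau\,l_t(\omega)]\,dt\Big)^{1/2}\le\varphi(m)\operatorname{tr}[\tau].$$

*Second term.* We have $aRa\le a(\omega/m+t)^{-1}a\le l_t(\omega)$. By (6), the integral of $\operatorname{tr}[\tau\,aRa]$ is at most $\varphi(m)\operatorname{tr}[\tau]$.

*Third term.* The operator $R(K\otimes\tau_Z)R$ is positive semidefinite. Its integral over $t$ is $\frac d{du}\ln\sigma=\mathbb 1_F\otimes\frac d{du}\ln\omega_Z$. Since $\omega a\le\omega$, the integral of the third term is at most

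$$\operatorname{tr}\Big[\omega_Z\frac d{du}\ln\omega_Z\Big]=\operatorname{tr}[\tau].$$

Thus (5) is at least $-(3\varphi(m)+1)\operatorname{tr}[\tau]$. Integrating from $u$ to $1$ gives

$$G_K(\rho+\tau)\ge G_K(\rho+u\tau)-\big(3\varphi(m)+1\big)\operatorname{tr}[\tau].$$

For each $t>0$, the integrand in (4) is nonnegative and continuous in $\rho$. Fatou's lemma therefore gives $\liminf_{u\to0}G_K(\rho+u\tau)\ge G_K(\rho)$, which completes the proof. ∎

*Proof of Proposition III.2.* If $\varepsilon=0$, the claim is data processing. If $d=1$, then $I(F:E)=0$. So assume $\delta:=\varepsilon/2>0$ and $d\ge2$. Restrict $F$ to the support of $\rho_F$, and choose a purification $\rho_{FSA}$. Lemma II.1 gives channels $\Theta,\Theta'$ with

$$\Phi^{\mathsf c}+\delta\Theta'=\Xi\circ\Phi+\delta\Theta. \tag{7}$$

We first choose $K$. Let $\Lambda\in\{\Phi^{\mathsf c},\Theta,\Theta'\}$ and $\omega_{FSE}:=\Lambda(\rho_{FSA})$. There is an operator $K_\Lambda$ on $F$ with

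$$\omega_{FE}\le K_\Lambda\otimes\omega_E,\qquad\operatorname{tr}[K_\Lambda]\le d^2 .$$

If $d=|E|$, this is Lemma II.2(b) for $\omega_{FE}$. If $d=|A|$, use that lemma for $\rho_{FA}$ and apply $\Lambda$ to both sides. Tracing out $E$ shows that $K_\Lambda\ge\rho_F>0$. Set

$$m:=\sqrt3\,d,\qquad K:=\tfrac1m\big(K_{\Phi^{\mathsf c}}+K_\Theta+K_{\Theta'}\big),$$

so that $\operatorname{tr}[K]\le m$. For each of the three channels we then have

$$\omega_{FE}\le mK\otimes\omega_E,\qquad\omega_{FSE}\le mK^{-1}\otimes\omega_{SE}, \tag{8}$$

where the second inequality follows from Lemma II.2(a).

For a completely positive map $\Lambda$ from $A$ to any system $Y$, define

$$M(\Lambda):=G_K\big(\Lambda(\rho_{FA})\big)+G_{K^{-1}}\big(\Lambda(\rho_{FSA})\big),$$

with $Z=Y$ in the first term and $Z=SY$ in the second. The Stinespring isometry of $\Phi$ produces a pure state on $FSBE$. Apply Lemma III.3 to it with $(Z,Z')=(B,SE)$ and with $(Z,Z')=(E,SB)$, and subtract. The terms containing $\ln K$ cancel, leaving

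$$(\ln2)\big(I(F:E)-I(F:B)\big)=M(\Phi^{\mathsf c})-M(\Phi). \tag{9}$$

By (8), Lemma III.4 applies to both terms of $M$. Hence

$$\begin{aligned}
M(\Phi^{\mathsf c})&\le M(\Phi^{\mathsf c}+\delta\Theta')+2\delta\big(3\varphi(m)+1\big)\\
&=M(\Xi\circ\Phi+\delta\Theta)+2\delta\big(3\varphi(m)+1\big)\\
&\le M(\Xi\circ\Phi)+2\delta\big(4\varphi(m)+1\big)\\
&\le M(\Phi)+\varepsilon\big(4\varphi(m)+1\big).
\end{aligned}$$

The four steps use, in order, the lower bound of Lemma III.4, Equation (7), the upper bound of Lemma III.4, and data processing for $G_K$ and $G_{K^{-1}}$.

Finally, $\frac{\log m}{m-1}$ is decreasing and $m\ge2\sqrt3$, so

$$\frac{4\varphi(m)+1}{\ln2}=4\log m+\frac{4\log m}{m-1}+\log e\le4\log d+3.17+2.91+1.45\le4\log(4d).$$

Together with (9), this proves the proposition. ∎

The regularized private capacity needs one more lemma. Its proof is the Alicki–Fannes–Winter argument [20, 21], which Shirokov adapted to conditional mutual information [22]. We apply it to a whole sum of information quantities at once.

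Fix a state on $XSFF'A$. For a channel $\Lambda$ from $A$ to $Y$, define on its output

$$T_1(\Lambda):=I(S:Y|FX),\qquad T_2(\Lambda):=T_1(\Lambda)+I(F:Y)+I(F':Y),\qquad T_3(\Lambda):=T_2(\Lambda)-2H(Y).$$

**Lemma III.5.** *Let $\Lambda,\Lambda'$ be channels from $A$ to $E$ with $\|\Lambda-\Lambda'\|_\diamond\le\varepsilon$, and let $d=\min\{|A|,|E|\}$. Then*

$$\begin{aligned}
T_1(\Lambda)-T_1(\Lambda')&\le\varepsilon\log d+g(\tfrac\varepsilon2),\\
T_2(\Lambda)-T_2(\Lambda')&\le\varepsilon\log d+2g(\tfrac\varepsilon2),\\
T_3(\Lambda)-T_3(\Lambda')&\le\varepsilon\log|E|+2g(\tfrac\varepsilon2).
\end{aligned}$$

*Proof.* For every channel from $A$ to $Y=E$, the chain rule and weak monotonicity give

$$0\le T_1\le T_2\le I(SFX:Y)+I(F':Y)\le2H(Y).$$

By data processing, the sum of the two mutual informations is also at most $I(SFX:A)+I(F':A)\le2H(A)$. So $T_i$ takes values in an interval of length $r_i$, where $r_1=r_2=2\log d$ and $r_3=2\log|E|$.

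Now let a random bit $J$ with distribution $p$, independent of the input, select a channel $\Lambda_J$. Put $D_i:=\sum_jp_jT_i(\Lambda_j)-T_i(\sum_jp_j\Lambda_j)$. Since $J$ is independent of $XSFF'$,

$$\begin{aligned}
D_1&=I(S:J|YFX),\\
D_2&=D_1+I(F:J|Y)+I(F':J|Y)\le I(SFX:J|Y)+I(F':J|Y),\\
D_3&=D_1+I(Y:J|F)+I(Y:J|F')\le I(SXY:J|F)+I(Y:J|F').
\end{aligned}$$

As $J$ is classical, it follows that $0\le D_i\le c_iH(J)$ with $c_1=1$ and $c_2=c_3=2$.

We may assume $\delta:=\varepsilon/2>0$. By Lemma II.1, there is a channel

$$\Omega=\frac{\Lambda+\delta\Theta'}{1+\delta}=\frac{\Lambda'+\delta\Theta}{1+\delta}.$$

The bounds on $D_i$ give

$$T_i(\Lambda)+\delta T_i(\Theta')-c_i\,g(\delta)\le(1+\delta)\,T_i(\Omega)\le T_i(\Lambda')+\delta T_i(\Theta).$$

Hence $T_i(\Lambda)-T_i(\Lambda')\le\delta r_i+c_i\,g(\delta)$. ∎

*Proof of Theorem III.1.* For a state $\rho_{FA}$ whose part $A$ is sent through the Stinespring isometry of $\Phi$, write

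$$\Gamma(F):=H(BF)-H(EF)=I_{\mathsf c}(\rho_A,\Phi)+I(F:E)-I(F:B). \tag{10}$$

We first prove (i). For any input to $n$ channel uses, put $F_t:=B_{<t}E_{>t}$. Then

$$H(B^n)-H(E^n)=\sum_{t=1}^n\big(H(B_tF_t)-H(E_tF_t)\big).$$

Each summand has the form (10). By Proposition III.2 it is at most $Q^{(1)}(\Phi)+4\varepsilon\log(4d)$. Dividing by $n$ proves (i).

For (ii), let $F$ purify $\rho_A$. Then $I(F:E)-I(F:B)=-2I_{\mathsf c}(\rho_A,\Phi)$, so Proposition III.2 gives

$$-I_{\mathsf c}(\rho,\Phi)\le2\varepsilon\log(4d)\qquad\text{for every state }\rho. \tag{11}$$

Inserting this into (2) proves (ii).

We turn to (iii) and (iv). Take an ensemble of inputs to $n$ uses, with label $X$, and put $F_t':=E_{<t}B_{>t}$. Telescoping in both orders and averaging shows that $I(X:B^n)-I(X:E^n)$ is a sum of $n$ terms of the form

$$L:=\tfrac12\big(I(X:B|F)-I(X:E|F)+I(X:B|F')-I(X:E|F')\big), \tag{12}$$

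with $(B,E,F,F')=(B_t,E_t,F_t,F_t')$. It therefore suffices to bound $L$ for an arbitrary state $\rho_{XFF'A}$ with $X$ classical.

For each value of $X$, let $S$ purify the conditional state on $FF'A$. Then $\Gamma(F'X)=-\Gamma(SFX)$. Using (10), we obtain

$$\begin{aligned}
2L&=\Gamma(F)+\Gamma(F')+\Gamma(SFX)-\Gamma(FX)\\
&=2I_{\mathsf c}(\rho_A,\Phi)+T_2(\Phi^{\mathsf c})-T_2(\Phi).
\end{aligned} \tag{13}$$

Data processing gives $T_i(\Phi)\ge T_i(\Xi\circ\Phi)$ for $i=1,2$. Lemma III.5 for $T_2$ thus yields

$$T_2(\Phi^{\mathsf c})-T_2(\Phi)\le\varepsilon\log d+2g(\tfrac\varepsilon2).$$

Alternatively, Lemma III.5 for $T_1$, together with Proposition III.2 for $F$ and for $F'$, yields

$$T_2(\Phi^{\mathsf c})-T_2(\Phi)\le\varepsilon\log d+g(\tfrac\varepsilon2)+8\varepsilon\log(4d).$$

These two bounds prove (iii). Finally, (13) and data processing give

$$2L\le2\big(H(\Phi(\rho_A))-H(\Xi\circ\Phi(\rho_A))\big)+T_3(\Phi^{\mathsf c})-T_3(\Xi\circ\Phi),$$

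and Lemma III.5 for $T_3$ proves (iv). ∎

## IV. Optimality of the bounds

This section shows that statements (i) and (ii) have the right order, and that (iii) has the right dimension term.

**Proposition IV.1.**

*(a) For every integer $n\ge1$ and every $\varepsilon\in[0,2]$, there is an $\varepsilon$-degradable channel $\Phi$ with $|A|\le2^{2n+1}$ and*

$$Q(\Phi)-Q^{(1)}(\Phi)\ge\tfrac\varepsilon8(n-4),\qquad P^{(1)}(\Phi)-Q^{(1)}(\Phi)\ge\tfrac\varepsilon2(n-1).$$

*(b) For every integer $n\ge4$ and every $\varepsilon\in[0,\frac1{8n}]$, there is an $\varepsilon$-degradable channel $\Phi$ with $|A|=2^{n+1}$ and*

$$P^{(1)}(\Phi)-Q^{(1)}(\Phi)\ge\tfrac\varepsilon2(n-5)-4^{-n}.$$

Consider the $\varepsilon$-degradable channels with $d\le D$. By part (a) and Theorem III.1, the suprema of $Q-Q^{(1)}$ and of $P^{(1)}-Q^{(1)}$ over this class are both $\Theta(\varepsilon\log D)$. The constants are absolute for $D\ge2^{11}$ and $\varepsilon\in(0,2]$.

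In part (b), take $\varepsilon=\frac1{8n}$ and let $n\to\infty$. The lower bound and the error term of statement (iii) then both tend to $\frac1{16}$. So the coefficient $\frac12$ of $\varepsilon\log d$ in (iii) cannot be lowered.

Both examples are built on the channel of Leung, Li, Smith, and Smolin [23], which we use in the following variant. Let $N:=2^n$ and $1\le k\le n$. The channel $\mathcal N_k$ has a $k$-qubit input $A_1$ and an $n$-qubit input $A_2$. It draws a uniformly random Clifford unitary $C$ on $A_2$ and applies

$$\sum_{x\in\{0,1\}^k}|x\rangle\langle x|\otimes Z^xC,$$

where $Z^x$ acts as the Pauli operator $Z^{x_i}$ on the $i$th qubit for $i\le k$. The receiver obtains $A_1$, the environment obtains $A_2$, and both learn $C$. Let $H_B(\rho)$ and $H_E(\rho)$ be the two output entropies conditioned on $C$. Then $I_{\mathsf c}(\rho,\mathcal N_k)=H_B(\rho)-H_E(\rho)$. Dephasing $A_1$ in the computational basis does not change $H_E(\rho)$.

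**Lemma IV.2.** *Let $\rho=\sum_{x,s}p_{xs}|x\rangle\langle x|\otimes|e_{xs}\rangle\langle e_{xs}|$ be a state, where $\{e_{xs}\}_s$ is an orthonormal basis for each $x$. Put $p_x:=\sum_sp_{xs}$ and $c_x:=(1-p_x)\frac N{N^2-1}$. Then*

$$H(\rho)-H_E(\rho)\le\sum_{x,s:\,p_{xs}>0}p_{xs}\log\Big(1+\frac{c_x}{p_{xs}}\Big).$$

*Proof.* Given $C$, the environment holds $\eta=\sum p_{xs}|w_{xs}\rangle\langle w_{xs}|$, where $w_{xs}=Z^xCe_{xs}$. For $x\ne y$, the operator $C^\dagger Z^xZ^yC$ is, up to a sign, a uniformly random non-identity Pauli operator. For unit vectors $e,e'$, the sum of $|\langle e|W|e'\rangle|^2$ over all $N^2$ Pauli operators $W$ equals $N$. Hence $\mathbb E_C\langle w_{xs}|\eta|w_{xs}\rangle\le p_{xs}+c_x$. By concavity of the logarithm,

$$H_E(\rho)=-\sum_{x,s}p_{xs}\,\mathbb E_C\langle w_{xs}|\log\eta|w_{xs}\rangle\ge-\sum_{x,s}p_{xs}\log(p_{xs}+c_x).\qquad∎$$

*Proof of Proposition IV.1.* Let $\delta:=\varepsilon/2$.

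We begin with (a), and first recover the bound $Q^{(1)}(\mathcal N_n)\le1$ of [23]. Let $p$ be the distribution of $x$ in an input $\rho$. Then $H_B(\rho)\le H(p)$. Since $H_E$ is concave, for fixed $p$ it is minimized by a dephased input whose conditional states on $A_2$ are pure. Lemma IV.2 and Jensen's inequality give

$$I_{\mathsf c}(\rho,\mathcal N_n)\le\log\Big(1+\sum_xc_x\Big)=\log\Big(1+\frac N{N+1}\Big)\le1.$$

Let $\mathcal D$ be the completely dephasing channel on $A_1A_2$. Let $\mathcal E$ be the erasure channel with erasure probability $\frac12$ on an $n$-qubit system $A_3$. Both equal their complements.

The channel $\Phi$ has input space $(A_1\otimes A_2)\oplus A_3$. It measures which summand is occupied and reveals the result to both parties. It then applies $(1-\delta)\mathcal D\oplus\delta\mathcal N_n$ on the first summand and $\mathcal E$ on the second. Outside the branch $\mathcal N_n$ the two outputs coincide. A degrading channel that acts as the identity there, and prepares a fixed state otherwise, shows that $\Phi$ is $2\delta$-degradable. Only the branch $\mathcal N_n$ contributes to the coherent information, so $Q^{(1)}(\Phi)\le\delta$.

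The uniform ensemble of the states $|x\rangle\langle x|\otimes\pi$ has private information $n$ for $\mathcal N_n$ and $0$ for $\mathcal D$. Hence $P^{(1)}(\Phi)\ge\delta n$.

For the quantum capacity we follow Smith and Yard [24]. Take $A_1$ maximally mixed and $A_2A_3$ maximally entangled. Send $A_1A_2$ through one use of $\Phi$ and $A_3$ through another. The branch $\mathcal D\otimes\mathcal E$ contributes zero. In the branch $\mathcal N_n\otimes\mathcal E$, the coherent information is $2n-n$ if $A_3$ arrives and $n-n$ if it is erased. Thus $2Q(\Phi)\ge\delta n/2$, which proves (a).

For (b) we use a quantitative form of an observation of Watanabe [25]: $P^{(1)}$ exceeds $Q^{(1)}$ when the optimal input has full rank and some other input has negative coherent information. Let

$$\Phi:=\tfrac{1-\delta}2\,\mathrm{id}\;\oplus\;\tfrac{1-\delta}2\,\mathcal N_1\;\oplus\;\delta\operatorname{tr},\qquad\text{so that}\qquad\Phi^{\mathsf c}=\tfrac{1-\delta}2\operatorname{tr}\;\oplus\;\tfrac{1-\delta}2\,\mathcal N_1^{\mathsf c}\;\oplus\;\delta\,\mathrm{id}.$$

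The first branch of $\Phi$ can simulate the second branch of $\Phi^{\mathsf c}$, and the second can simulate the first. So $\Phi$ is $2\delta$-degradable. The uniform ensemble of the two states $|x\rangle\langle x|\otimes\pi$ gives $P^{(1)}(\Phi)\ge1-2\delta$.

Since $H_B(\rho)\le1$, we have

$$I_{\mathsf c}(\rho,\Phi)\le\tfrac{1-\delta}2\big(1+H(\rho)-H_E(\rho)\big)-\delta H(\rho). \tag{14}$$

The total coefficient of $H(\rho)$ is positive, so dephasing $A_1$ does not decrease the right-hand side. We may therefore take $\rho$ as in Lemma IV.2.

Let $\alpha:=\frac12\log e$. For $p>0$ and $c\ge0$,

$$p\log\Big(1+\frac cp\Big)\le\alpha c+(1-\alpha)p-\frac p6\,\mathbf 1[p\ge8c].$$

Without the last term, this is the tangent bound at $p=c$ for a concave function of $p$. For $p\ge8c$, it holds because the left-hand side is at most $2\alpha c$ and $8(\frac56-\alpha)\ge\alpha$.

Let $\mu$ be the sum of those $p_{xs}$ that satisfy $p_{xs}\ge8c_x$. Since $\sum_{x,s}c_x=\frac{N^2}{N^2-1}$, Lemma IV.2 gives

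$$H(\rho)-H_E(\rho)\le1+N^{-2}-\frac\mu6 .$$

All remaining eigenvalues are at most $16/N$, so $H(\rho)\ge(1-\mu)(n-4)$. Inserting both bounds into (14) gives

$$I_{\mathsf c}(\rho,\Phi)\le1-\delta+N^{-2}-\delta(n-4)+\mu\Big(\delta(n-4)-\frac{1-\delta}{12}\Big).$$

The last bracket is negative, because $\delta n\le\frac1{16}$ and $n\ge4$. Comparing with $P^{(1)}(\Phi)\ge1-2\delta$ proves (b). ∎

## V. Applications

We record three consequences of Section III.

### A. Symmetric side channels

The assisted capacities $Q_{ss}(\Phi)$ and $P_{ss}(\Phi)$ are the suprema of $Q^{(1)}(\Phi\otimes\Psi)$ and $P^{(1)}(\Phi\otimes\Psi)$ over channels with $\Psi=\Psi^{\mathsf c}$ [4, 26]. They bound $Q$ and $P$ from above and are convex in $\Phi$. This convexity is used in [1] to combine different upper bounds.

**Corollary V.1.** *Under the hypotheses of Theorem III.1, statement (i) holds with $Q_{ss}$ in place of $Q$. Statements (iii) and (iv) hold with $P_{ss}$ in place of $P$.*

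*Proof.* Let $F$ and $F'$ be the output and the environment of $\Psi$. Any marginal that contains exactly one of them is unchanged when it is replaced by the other. Hence the coherent information of $\Phi\otimes\Psi$ is $H(BF)-H(EF')=\Gamma(F)$. Likewise, the private information $I(X:BF)-I(X:EF')$ equals the quantity $L$ in (12). Both were bounded in the proof of Theorem III.1. ∎

### B. Approximate anti-degradable channels

**Corollary V.2.** *If $\Phi$ is $\varepsilon$-anti-degradable and $d':=\min\{|A|,|B|\}$, then*

$$Q^{(1)}(\Phi)\le2\varepsilon\log(4d'),\qquad P^{(1)}(\Phi)\le4\varepsilon\log(4d').$$

*If $\Phi$ is also $\varepsilon$-degradable, then $P(\Phi)\le12\varepsilon\log(4|A|)$.*

*Proof.* For the first two bounds, apply (11) and Proposition III.2 with a classical $F$ to the channel $\Phi^{\mathsf c}$. If $\Phi$ is also $\varepsilon$-degradable, these bounds and Theorem III.1(i) apply to both $\Phi$ and $\Phi^{\mathsf c}$. So each of $Q(\Phi)$ and $Q(\Phi^{\mathsf c})$ is at most $6\varepsilon\log(4|A|)$. Regularizing (2) gives $P(\Phi)\le Q(\Phi)+Q(\Phi^{\mathsf c})$ [6, Cor. 2.4]. ∎

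### C. Private communication at low noise

Lee and Hsieh proved that a channel $\Phi$ from $A$ to $A$ with $\|\Phi-\mathrm{id}\|_\diamond\le\xi$ is $6\xi^2$-degradable [11, Thm. 1]. For $\xi\le1$, Theorem III.1 then gives

$$\begin{aligned}
P^{(1)}(\Phi)-Q^{(1)}(\Phi)&\le12\xi^2\log(4|A|),\\
P(\Phi)-Q^{(1)}(\Phi)&\le3\xi^2\log\tfrac1\xi+O\big(\xi^2\log(4|A|)\big),
\end{aligned}$$

with an absolute implied constant. The leading coefficient in the corresponding bound [11, Eq. (72)] is $36$. Estimates of this kind remain relevant at arbitrarily low noise, since the weakly depolarizing qubit channel has $P>P^{(1)}$ even though $Q=Q^{(1)}$ [12].

## VI. Discussion

For $\varepsilon$-degradable channels, the worst-case gap between quantum capacity and coherent information has order $\varepsilon\log d$ once $d$ is large. The term $\varepsilon\log(1/\varepsilon)$ in (1) arises from comparing the entropies of $\Phi^{\mathsf c}$ and $\Xi\circ\Phi$ directly. Identity (9) avoids this comparison by using the fact that $\Phi$ and $\Phi^{\mathsf c}$ come from one isometry. We have not determined the best constants in statements (i) and (ii).

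We leave open whether $P(\Phi)-Q^{(1)}(\Phi)=O(\varepsilon\log d)$ for all $\varepsilon$-degradable channels. By (13), it would suffice to prove a conditional version of Proposition III.2, namely a linear bound on $I(S:E|F)-I(S:B|F)$. Our argument does not give this. The conditional analogue of (8) needs a constant $m$ that depends on the correlations between $S$ and $F$, and these are not bounded in terms of the channel dimensions.
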